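# Entropy-Smooth Optimization Accelerates after $\sqrt d$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponentiated gradient minimizes any convex function that is smooth relative to the entropy on the $d$-simplex with error $O(\log d/T)$ after $T$ queries. A recent lower bound of order $1/T$ rules out acceleration when $d\gtrsim T^2$. It leaves open whether the factor $\log d$ is necessary, and what happens in smaller dimension. In this work, we answer both questions. We construct a deterministic first-order method with error $\tilde O(d/T^3)$, so a polynomial acceleration is available once $T$ passes $\sqrt d$. We then prove that every randomized method with $T\lesssim d$ queries has error $\Omega(\min\{1,\log(1+d/T^2)/T\})$. The hard instances are maximized log-likelihoods of finite mixtures. The oracle complexity is therefore $\tilde\Theta(\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\})$, and in high dimension exponentiated gradient is optimal up to a constant.

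## 1 Introduction

Many learning algorithms reweight a finite collection of experts, examples or data sources by multiplicative updates. The basic example is Exponentiated Gradient (EG), which is mirror descent with the entropy. Its natural assumption is *relative smoothness*: the error of a linear approximation is at most a Kullback–Leibler (KL) divergence. Under this assumption EG has error $\log d/T$, even when gradients are unbounded (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018).

For functions that are smooth in a Euclidean norm, momentum improves $1/T$ to $1/T^2$, and much work has sought an analogue for relative smoothness (Hanzely et al., 2021; Dragomir et al., 2022). Aguirre & Ostrovskii (2026) recently proved a lower bound $\Omega(1/T)$ for the entropy, and stated that they expect the missing factor $\log d$ to be recoverable. However, their instance needs dimension $d=\Omega(T^2)$, so it describes only the first $\sqrt d$ queries. Cutting-plane methods take over only after about $d$ queries. In between, the known bounds differ polynomially: at accuracy $1/d$ they are roughly $\sqrt d$ and $d$. This leads to our main question:

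> *How many gradient queries does entropy-smooth minimization require, and when can EG be beaten?*

Our contributions are as follows:

1. We give a method that reaches accuracy $\varepsilon$ with $O((d/\varepsilon)^{1/3}\log^{7/3}(d/\varepsilon))$ queries.
2. We prove a lower bound for randomized methods that matches it, up to logarithms, for $\sqrt d\lesssim T\lesssim d$.
3. We prove that the factor $\log d$ is necessary in high dimension, as Aguirre & Ostrovskii expected.

The resulting query counts are below. Here $\kappa>0$ is fixed, $d$ is large, and the second row omits logarithms.

| Accuracy | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
| $d^{-1/2+\kappa}\le\varepsilon\le c$ | $1/\varepsilon$ | $\log d/\varepsilon$ | $\Theta(\log d/\varepsilon)$ |
| $d^{-2}\le\varepsilon\le d^{-1/2}$ | $\max\{\sqrt d,\varepsilon^{-1/2}\}$ | $\min\{1/\varepsilon,d\}$ | $\tilde\Theta((d/\varepsilon)^{1/3})$ |

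Appendix B discusses earlier work and the origin of our tools.

**Why $\sqrt d$?** A query can place mass about $1/d$ on every coordinate. Hiding one more important coordinate then costs an adversary about $1/d$ in function value. Hiding $T$ of them costs $T/d$, which exceeds an optimality gap of $1/T$ when $T>\sqrt d$. The algorithmic difficulty is that spreading mass in this way can itself be expensive. Our method learns from its own cuts which coordinates can safely be kept small.

## 2 Entropy-Smooth Minimization

Let $\Delta$ be the probability simplex in $\mathbb R^d$, $d\ge2$, and let $\Delta^\circ$ be its set of strictly positive points. Write $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$ for the tangent of $f$ at $y$.

**Definition 1 (Entropy-Smooth Functions).** The class $\mathcal F_d$ consists of the differentiable $f:\Delta^\circ\to\mathbb R$ such that
$$0\le f(x)-\ell_y(x)\le \mathrm{KL}(x\|y)\qquad\text{for all }x,y\in\Delta^\circ. \tag{1}$$

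Equivalently, both $f$ and $\sum_jx_j\log x_j-f$ are convex. A smoothness constant $L$ is handled by replacing $\varepsilon$ with $\varepsilon/L$.

**The Oracle Model:** A method adaptively queries $T$ points $y\in\Delta^\circ$, receives $\ell_y$ at each, and outputs $\hat x\in\Delta^\circ$. It may be randomized, and only queries are counted. With $f^\star=\inf f$, the minimax error is
$$\mathcal R(d,T)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_d}\ \mathbb E[f(\hat x)-f^\star].$$
EG with unit step size and uniform initialization gives $\mathcal R(d,T)\le\log d/T$ (Lu et al., 2018).

## 3 Mixture Likelihoods as Entropy-Smooth Objectives

Consider $d$ observations and a mixture with known components, where component $i$ gives likelihood $\xi^i_j>0$ to observation $j$. We weight the observations by $x$ and fit the mixture weights $\lambda$.

**Definition 2 (Profile Likelihood).** For finitely many $\xi^i\in\mathbb R^d_{>0}$, let
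$$f(x)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\ \sum_{j=1}^d x_j\log\Big(\sum_i\lambda_i\xi^i_j\Big),\qquad x\in\Delta. \tag{2}$$

Minimizing $f$ means finding the least favorable weighting of the data. One query is one weighted maximum likelihood fit.

**Proposition 1 (Smoothness of the Profile Likelihood).** *The function (2) belongs to $\mathcal F_d$. For $x\in\Delta^\circ$, the optimal mixture $\xi(x)=\sum_i\lambda_i\xi^i$ is unique and $\ell_x(\cdot)=\langle\cdot,\log\xi(x)\rangle$. A mixture $\xi$ equals $\xi(x)$ if and only if $\langle x/\xi,\xi^i\rangle\le1$ for all $i$.*

The proof is in Appendix C. All our lower bounds use functions of this form.

## 4 A Perturbed Analytic Center Attains a Cubic Rate

Our main algorithmic result holds for the whole class $\mathcal F_d$.

**Theorem 1 (Acceleration).** *Let $0<\varepsilon\le1$ and $\Lambda=\log(8d/\varepsilon)$. There is a deterministic method that, for every $f\in\mathcal F_d$, outputs $\hat x$ with $f(\hat x)-f^\star\le3\varepsilon$ after $O((d/\varepsilon)^{1/3}\Lambda^{7/3})$ queries.*

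We prove Theorem 1 by building the method in four steps. It maintains a polytope $P\subseteq\Delta$ that contains a near-optimal point. We call $c\in\Delta^\circ$ *central for $P$* if
$$\sum\nolimits_j x_j/c_j\le2d\qquad\text{for all }x\in P. \tag{3}$$
The point $c$ need not lie in $P$. Centrality is preserved when $P$ shrinks. Since $t\mapsto1/t$ is convex, it is also preserved by convex combinations of central points. Condition (3) plays the role of a lower bound $c_j\gtrsim1/d$, but it allows $c_j$ to be small wherever the cuts force $x_j$ to be small.

**Step 1, Initialization:** Query the uniform vector $u$. Let $b=\min_\Delta\ell_u$ and $D=2\log d+1$, and set
$$P_0=\{x\in\Delta:\ell_u(x)\le b+\log d+1\},\qquad c^0=\arg\max_{x\in P_0}\sum\nolimits_j\log x_j .$$
Since $\mathrm{KL}(x\|u)\le\log d$, inequality (1) gives $b\le f^\star\le b+\log d$, and $f\le b+D$ on $P_0\cap\Delta^\circ$. First-order optimality gives $\sum_jx_j/c^0_j\le d$ on $P_0$, so $c^0$ is central.

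For the analysis, fix $x^\circ$ with $f(x^\circ)\le f^\star+\varepsilon/2$. It lies in $P_0$ because $\ell_u\le f$. Let $\alpha=\varepsilon/(4d)$ and $w=(1-\alpha)x^\circ+\alpha c^0$. As $D\le2d$,
$$w\in P_0,\qquad w\ge\alpha c^0,\qquad f(w)\le f^\star+\varepsilon. \tag{4}$$

**Step 2, A Center that Moves Slowly:** Let $P$ be a polytope that meets $\Delta^\circ$, and let $c$ be central for $P$. Put $\sigma=\sqrt{d/(8\log 2d)}$. For $g\in\mathbb R^d$, define
$$H_P(g)=\max_{x\in P}\Big\{\sum\nolimits_j\log x_j+\sigma\langle g,x/\sqrt c\rangle\Big\}. \tag{5}$$
The maximizer $z_P(g)$ is unique and positive. The *perturbed analytic center* is
$$Z_c(P)=\mathbb E\,z_P(g)\in P\cap\Delta^\circ,\qquad g\sim N(0,I_d).$$
We measure its movement in the norm $\|h\|_c^2=\sum_jh_j^2/c_j$.

**Proposition 2 (Centrality and Total Movement).** *The point $Z_c(P)$ is central for $P$. Moreover, let $P_0\supseteq Q_0\supseteq\dots\supseteq Q_s\ni w$ be polytopes, with $c$ central for $Q_0$. Then*
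$$\sum_{t=1}^s\|Z_c(Q_{t-1})-Z_c(Q_t)\|_c\le\sqrt{32\,d\log(2d)\log(2s)}\;\big(2+\log(1/\alpha)\big).$$

*Proof.* Any standard normal variables $G_1,\dots,G_s$, independent or not, satisfy
$$\mathbb E\max\nolimits_tG_t^2\le4\log(2s). \tag{6}$$
This follows from Jensen's inequality and $\mathbb Ee^{G_t^2/4}=\sqrt2$.

By Cauchy–Schwarz and (3), every $x\in P$ has $\sum_jx_j/\sqrt{c_j}\le\sqrt{2d}$. The perturbation in (5) is therefore bounded in absolute value by $\zeta=\sigma\sqrt{2d}\,\|g\|_\infty$. By (6), $\mathbb E\zeta^2\le d^2$.

Fix $x\in P$. First-order optimality in (5) gives
$$\sum\nolimits_j\frac{x_j}{z_P(g)_j}\le d+\sigma\langle g,z_P(g)/\sqrt c\rangle-\sigma\langle g,x/\sqrt c\rangle .$$
The right side has expectation at most $d+\mathbb E\zeta\le2d$. Jensen's inequality on the left proves centrality.

For the movement, note that $H_P$ is Lipschitz with gradient $\sigma z_P(g)/\sqrt c$. Gaussian integration by parts yields
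$$\sigma Z_c(P)/\sqrt c=\mathbb E[gH_P(g)].$$
Let $F_t=H_{Q_{t-1}}-H_{Q_t}$, which is nonnegative because the sets are nested. Choose deterministic unit vectors $\nu_t$ with $\langle\nu_t,\mathbb E[gF_t]\rangle=\|\mathbb E[gF_t]\|_2$. Then
$$\sigma\sum_t\|Z_c(Q_{t-1})-Z_c(Q_t)\|_c=\mathbb E\sum_t\langle\nu_t,g\rangle F_t\le\mathbb E\Big[\max_t|\langle\nu_t,g\rangle|\,(H_{Q_0}-H_{Q_s})\Big].$$
The definition of $c^0$ gives $H_{Q_0}\le\sum_j\log c^0_j+\zeta$. Evaluating (5) at $w$ gives $H_{Q_s}\ge\sum_j\log c^0_j-d\log(1/\alpha)-\zeta$. Thus $H_{Q_0}-H_{Q_s}$ has $L^2$ norm at most $d(2+\log(1/\alpha))$. Cauchy–Schwarz and (6) finish the proof. ∎

**Step 3, One Phase:** Fix a target level $\gamma$ and let $B=20\sqrt d\,\Lambda^2$. A phase receives a polytope $P\subseteq P_0$, a point $c$ central for it, and a number $\delta>\varepsilon$ with $f(c)-\gamma\le\delta$. Set
$$m=\lceil(4B^2/\delta)^{1/3}\rceil,\qquad\theta=1/(2m),\qquad x=c .$$
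With $c$ held fixed, repeat:

1. Let $z=Z_c(P)$ and query $y=(1-\theta)x+\theta z$.
2. Replace $P$ by $P\cap\{\ell_y\le\gamma\}$. If it no longer meets $\Delta^\circ$, *fail*. Otherwise let $z'=Z_c(P)$.
3. If $\|z'-z\|_c\le B/m$, *accept* and replace $x$ by $x^+=(1-\theta)x+\theta z'$. Otherwise *reject*, keeping the cut but leaving $x$ unchanged.

The phase returns $(P,x)$ at its $m$-th acceptance and fails at its $m$-th rejection. It makes fewer than $2m$ queries.

**Proposition 3 (Progress of a Phase).** *If the phase returns $(P,x)$, then $x$ is central for $P$ and $f(x)-\gamma\le3\delta/4$. If $\gamma\ge f^\star+\varepsilon$ and the input polytope contains $w$, then the phase does not fail and its output polytope contains $w$.*

*Proof.* The returned $x$ is a convex combination of $c$ and of centers of polytopes that contain the final $P$. It is central by Proposition 2.

Every query satisfies $y\ge(1-\theta)^mc\ge c/2$. At an acceptance, $x^+-y=\theta(z'-z)$, so
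$$\mathrm{KL}(x^+\|y)\le\sum\nolimits_j(x^+_j-y_j)^2/y_j\le2\theta^2B^2/m^2=B^2/(2m^4).$$
We have $\ell_y(x)\le f(x)$ and $\ell_y(z')\le\gamma$. Hence (1) gives
$$f(x^+)-\gamma\le(1-\theta)(f(x)-\gamma)+B^2/(2m^4).$$
After $m$ acceptances,
$$f(x)-\gamma\le e^{-1/2}\delta+B^2/(2m^3)\le(e^{-1/2}+1/8)\,\delta\le3\delta/4.$$

Now let $\gamma\ge f^\star+\varepsilon$. By (4), $\ell_y(w)\le f(w)\le\gamma$, so no cut removes $w$. Using $d/\varepsilon=e^\Lambda/8$, $\Lambda^4\le5e^\Lambda$ and $\Lambda\ge\log16$, we get
$$4m\le8(200e^\Lambda\Lambda^4)^{1/3}\le80e^{2\Lambda/3}\le e^{3\Lambda}.$$
Proposition 2 with $s\le2m$ bounds the total movement by $\sqrt{32d\cdot\Lambda\cdot3\Lambda}\cdot2\Lambda<B$. Each rejection moves the center by more than $B/m$, so there are fewer than $m$ rejections. ∎

**Step 4, Finding the Level:** A *run* at level $\gamma\ge b$ starts from $(P_0,c^0)$ with $\delta=D$. It chains phases, multiplying $\delta$ by $3/4$ each time, until $\delta\le\varepsilon$ or a phase fails. By Proposition 3, a successful run finds $x$ with $f(x)\le\gamma+\varepsilon$, and a failed run proves that $\gamma<f^\star+\varepsilon$. Summing a geometric series, a run uses
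$$O\big((B^2/\varepsilon)^{1/3}+\Lambda\big)=O\big((d/\varepsilon)^{1/3}\Lambda^{4/3}\big)$$
queries.

Bisect the interval $[b,\,b+\log d+1]$. The run at its upper end succeeds, and its lower end is below $f^\star+\varepsilon$. Both properties persist if we move the upper end after a success and the lower end after a failure. After $O(\Lambda)$ runs the interval has length at most $\varepsilon$. The point found at its upper end has value at most $f^\star+3\varepsilon$, which proves Theorem 1. ∎

## 5 Why No Method Can Do Better

We now give two lower bounds. In both, the mixture (2) has many hidden components, and a query exposes few of them on average.

**The Cubic Rate is Optimal:** In the first construction, each component assigns lower likelihood to one observation. The components also carry small random offsets, which prevent a method from activating many at once.

**Theorem 2 (Lower Bound in Moderate Dimension).** *Let $K=400(T+1)$ and $d\ge32K$. Then*
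$$\mathcal R(d,T)\ge\min\Big\{\frac1{64K},\ \frac d{512K^3}\Big\}.$$

**The Logarithm is Necessary:** The second construction hides each important observation at a leaf of a tree. The method must descend each tree level by level.

**Theorem 3 (Lower Bound in High Dimension).** *Let $N\ge1$ be an integer with $d\ge2^{16}(T+1)^2\,16^N$. Then*
$$\mathcal R(d,T)\ge\frac1{32\lceil16(T+1)/N\rceil}.$$

The proofs are in Appendices D and E. Appendix F combines them with Theorem 1.

**Theorem 4 (Oracle Complexity).** *There are absolute constants $c,C>0$ such that, for $1\le T\le cd$,*
$$c\min\Big\{1,\frac{\log(1+d/T^2)}T\Big\}\ \le\ \mathcal R(d,T)\ \le\ \min\Big\{\frac{\log d}T,\ \frac{Cd\log^7d}{T^3}\Big\}.$$
*For $\varepsilon\le c$, the number of queries needed for expected error $\varepsilon$ is $\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\}$, up to factors polylogarithmic in $d/\varepsilon$.*

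In particular, for fixed $\kappa>0$ and $\log d\le T\le d^{1/2-\kappa}$, we have $\mathcal R(d,T)=\Theta(\log d/T)$ as $d\to\infty$.

**Density Matrices:** Both lower bounds also hold for smoothness relative to the von Neumann entropy. By data processing, $\mathrm{KL}(\operatorname{diag}X\|\operatorname{diag}Y)$ is at most the quantum relative entropy of $X$ and $Y$. Hence $X\mapsto f(\operatorname{diag}X)$ lies in that class, and each query to it is answered by one query to $f$.

## 6 Conclusions

We asked how many gradients are needed to minimize an entropy-smooth function, and found three regimes. EG is optimal well below $\sqrt d$ queries. Between $\sqrt d$ and $d$ queries the optimal error is $\tilde\Theta(d/T^3)$, and after that cutting planes take over. Two matters remain open. Our bounds differ by logarithmic factors when $d\le T^{2+o(1)}$. Also, Theorem 1 counts queries only: its center is a Gaussian average of convex programs, and we do not know how to match the linear cost of an EG iteration.

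## A Notation

Logarithms are natural. Inequalities, quotients, square roots and logarithms of vectors are coordinatewise. We write $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $[K]=\{1,\dots,K\}$ and $x(S)=\sum_{j\in S}x_j$. A tilde hides factors polylogarithmic in $d/\varepsilon$.

In the lower bounds we draw $f$ at random and condition on the method's random seed, so the method is deterministic. We treat its output as one more query, which gives $n=T+1$ *rounds*.

## B Related Works

**Relative smoothness and acceleration.** Hanzely et al. (2021) obtain rates governed by a triangle scaling exponent of the divergence. For KL this gives no uniform improvement over $1/T$. Dragomir et al. (2022) prove that $1/T$ is optimal when the reference function is chosen together with the objective. The closest work is Aguirre & Ostrovskii (2026), who prove the $1/T$ bound for the entropy itself and extend it to density matrices. Theorems 2 and 3 strengthen that bound in small and in large dimension, respectively.

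**Level methods and slowly moving centers.** Averaging points of a shrinking polytope follows the accelerated level method of Lan (2015). Bounding the movement of an averaged maximizer by a telescoping potential is the Steiner point argument of Bubeck et al. (2020) and Sellke (2020). Gaussian smoothing of a maximum also appears in Abernethy et al. (2014).

The exponent $3$ arises in the question of Guzmán (2015) on Euclidean-smooth functions over an $\ell_1$ ball. We recall that 2026 preprints of Martínez-Rubio, Bullins, Guzmán and Molina address that question using slowly moving centers, and we claim no novelty for this mechanism. A cubic Euclidean rate does not by itself give Theorem 1. Restricting to $x_j\gtrsim\varepsilon/d$ gives Euclidean smoothness $d/\varepsilon$ and hence $(d/\varepsilon^2)^{1/3}$ queries, which is never below $\min\{1/\varepsilon,d\}$. The barrier in (5) and the invariant (3) remove this loss.

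**Oracle lower bounds.** Maxima of affine functions with small offsets, and adversaries that repeatedly subdivide a set, go back to Nemirovski & Yudin (1983). Guzmán & Nemirovski (2015) smooth such maxima. Their bound $\tilde\Omega(\varepsilon^{-1/2})$ for $\ell_1$-smooth functions accounts, through Pinsker's inequality, for that entry of our table. Our instances are entropic smoothings in this tradition, as are those of Aguirre & Ostrovskii (2026).

## C Properties of the Profile Likelihood

**Proof of Proposition 1.** The function $f$ is a maximum of linear functions over a compact set, so it is convex and continuous on $\Delta$. For $x\in\Delta^\circ$, the map $\xi\mapsto\langle x,\log\xi\rangle$ is strictly concave. Hence $\xi(x)$ is unique, and Danskin's theorem gives the tangent. The stated criterion is first-order optimality, since $\langle x/\xi,\xi\rangle=1$. Finally, Jensen's inequality and the criterion at $y$ give
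$$f(x)-\ell_y(x)-\mathrm{KL}(x\|y)=\sum_jx_j\log\frac{y_j\,\xi(x)_j}{x_j\,\xi(y)_j}\le\log\langle y/\xi(y),\xi(x)\rangle\le0.\qquad∎$$

Fix $0<v\le1/4$. For a finite nonempty $\mathcal A\subset[-2,2]^d$, let $f_{\mathcal A}$ be (2) with components $\mathbf 1+va$, $a\in\mathcal A$. For $x\in\Delta^\circ$, let $\mathcal N(x)$ be the set of $q\in\Delta$ proportional to $x/\xi$ for some $\xi\in[1-2v,1+2v]^d$. For such $q$ and nonempty sets $S,S'$,
$$(1-4v)x\le q\le(1+8v)x\le3x,\qquad \frac{q(S)}{q(S')}\le3\,\frac{x(S)}{x(S')}. \tag{7}$$
We say that $a$ *dominates* $a'$ at $x$ if $\langle q,a'\rangle\le\langle q,a\rangle$ for all $q\in\mathcal N(x)$.

**Lemma 1 (Hidden Components and the Gap).**

1. *Let $a\in\mathcal K\subseteq\mathcal A$. If $a$ dominates every member of $\mathcal A\setminus\mathcal K$ at $x$, then $f_{\mathcal A}$ and $f_{\mathcal K}$ have the same tangent at $x$.*
2. *Let $0\le\beta\le\beta^\star$. Suppose some $a\in\mathcal A$ has $\langle q,a\rangle\ge-\beta$ for all $q\in\mathcal N(x)$, and some $x^\star\in\Delta$ has $\langle x^\star,a'\rangle\le-\beta^\star$ for all $a'\in\mathcal A$. Then $f_{\mathcal A}(x)-f_{\mathcal A}^\star\ge v(\beta^\star-\beta)$.*

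*Proof.* For the first part, let $\xi$ be the optimal mixture for $\mathcal K$ at $x$. For $a'\notin\mathcal K$, domination gives
$$\langle x/\xi,\mathbf 1+va'\rangle\le\langle x/\xi,\mathbf 1+va\rangle\le1.$$
By Proposition 1, $\xi$ is also optimal for $\mathcal A$.

For the second part, take $\xi=\mathbf 1+va$ and $q\propto x/\xi$. By Jensen's inequality,
$$f_{\mathcal A}(x)\ge\langle x,\log\xi\rangle\ge-\log\langle x,1/\xi\rangle=\log\langle q,\xi\rangle\ge\log(1-v\beta).$$
Jensen's inequality also gives $f_{\mathcal A}^\star\le f_{\mathcal A}(x^\star)\le\log(1-v\beta^\star)$. The difference of the two logarithms is at least $v(\beta^\star-\beta)$. ∎

## D Proof of Theorem 2

**Step 1: The Instance.** Let $\eta=1/K^2$ and $v=\min\{1/4,\,d\eta/32\}$. Each *cell* $(j,r)\in[d]\times[K^2]$ is *present* independently with probability $1/d$. We call $r$ its row. The family $\mathcal A$ contains
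$$a^{j,r}=-e_j-r\eta\mathbf 1$$
for every present cell. It also contains the known vector $-2\cdot\mathbf 1$, so it is nonempty.

**Step 2: Answering a Query.** At a query $x$, call a cell *light* if $x_j\le2/d$. At least $d/2$ cells of each row are light. Give each cell the score
$$s(j,r)=\min\{x_j,2/d\}+r\eta.$$
We inspect cells, disclosing whether they are present, in two stages.

1. Scan the light cells by increasing score, with fixed tie-breaking, until a present one is met. Let $\tau$ be its score and $a$ its vector. If there is none, set $\tau=\infty$.
2. Inspect every cell of score at most $\tau+\eta$.

If $\tau=\infty$, the whole instance has been disclosed. Otherwise, (7) and $16v/d\le\eta/2$ give, for all $q\in\mathcal N(x)$ and all cells,
$$-\langle q,a\rangle\le\tau+\eta/2,\qquad-\langle q,a^{j,r}\rangle\ge s(j,r)-\eta/2. \tag{8}$$
Thus $a$ dominates the vector of every uninspected cell. By Lemma 1, the oracle's answer is determined by the inspected cells. Given the history, the uninspected cells therefore remain independent with their original law.

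**Step 3: Counting Inspections.** *Charge* a cell if it is light when it is first inspected. In one round, the first stage charges at most $d$ cells in expectation, because each new cell stops the scan with probability $1/d$. The second stage charges only cells with score in $[\tau,\tau+\eta]$, and there are at most $2d$ of these. So the expected total charge is at most $3dn$.

Say that a round *sweeps* row $r$ if $2/d+r\eta\le\tau+\eta$. A round inspects a cell that is not light only if it sweeps that row. Consider the first round that sweeps a given row. All earlier first inspections in this row were charged, and this round inspects all its light cells. The row therefore contains at least $d/2$ charged cells.

It follows that the expected number of rows ever swept is at most $6n$. With probability at least $3/4$, at most $24n$ rows are swept. The swept rows form an initial segment, so the last round does not sweep row $24n+1$. In that round,
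$$\tau+\eta/2\le2/d+25n\eta\le\frac1{16K}+\frac1{16K}=\frac1{8K}.$$

**Step 4: The Gap.** The first $K$ rows contain $K$ present cells in expectation, hence at most $4K$ with probability at least $3/4$. In that case let $x^\star$ be uniform on their coordinates, or arbitrary if there are none. Vectors from these rows have $\langle x^\star,a'\rangle\le-1/(4K)$. All other members of $\mathcal A$ have $\langle x^\star,a'\rangle\le-1/K$.

Both events hold with probability at least $1/2$. By (8), Lemma 1 then applies at the output with $\beta=1/(8K)$ and $\beta^\star=1/(4K)$. The expected error is at least $v/(16K)$, as claimed. ∎

## E Proof of Theorem 3

**Step 1: The Instance.** Let $v=1/4$, $K=\lceil16n/N\rceil$, $\eta=1/(8K^2)$ and $M=2^{16}n^2$. Since $K\le16n$, we have $M\ge4096Kn$.

Choose $M$ disjoint *pools* of $16^N$ coordinates, and arrange each as the leaves of a complete $16$-ary tree. In each pool $\pi$, draw an independent uniform leaf $j(\pi)$. Its ancestors define nested sets
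$$\pi=S^0_\pi\supset S^1_\pi\supset\dots\supset S^N_\pi=\{j(\pi)\}.$$
Also draw pools $\pi_1,\dots,\pi_K$ independently and uniformly. The family $\mathcal A$ consists of
$$a^{k,l}=\tfrac12\mathbf 1_{S^{l-1}_{\pi_k}}-\mathbf 1_{S^l_{\pi_k}}-2k\eta\mathbf 1,\qquad k\in[K],\ l\in[N].$$
Let $x^\star=K^{-1}\sum_ke_{j(\pi_k)}$. Within each pool, its mass lies entirely on the hidden leaf. Hence $\langle x^\star,a^{k,l}\rangle\le-1/(2K)$ for all $k,l$.

**Step 2: Answering a Query.** Call an index $k$ *finished* once $\pi_k$ and its leaf have both been disclosed. At a query $x$, we proceed in two stages.

1. Take the smallest unfinished $k$ and disclose $\pi_k$. If this finishes $k$, start the stage again. Otherwise disclose the first undisclosed set $S^l=S^l_{\pi_k}$. This disclosure is a *trial*, and it *succeeds* if $x(S^l)\le x(S^{l-1})/9$. Repeat the stage until a trial succeeds or all indices are finished.
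2. After a success at $(k,l)$, consider each $k'>k$ whose pool is undisclosed. Test, in a fixed order, whether $\pi_{k'}=\pi$ for the pools $\pi$ with $x(\pi)>(k'-k)\eta$. After a positive test, disclose $\pi_{k'}$ and its leaf.

If all indices are finished, the function is known. Otherwise there was a success at some $(k,l)$. For $q\in\mathcal N(x)$, (7) gives $q(S^l)\le q(S^{l-1})/3$, so
$$\langle q,a^{k,l}\rangle\ge\tfrac12q(S^l)-2k\eta\ge-2k\eta. \tag{9}$$
For $l'>l$ we have $\langle q,a^{k,l'}\rangle\le\frac12q(S^l)-2k\eta$. An index $k'>k$ that remains unfinished has an undisclosed pool and only negative tests, so $x(\pi_{k'})\le(k'-k)\eta$. For every $l'$,
$$\langle q,a^{k',l'}\rangle\le\tfrac32(k'-k)\eta-2k'\eta\le-2k\eta.$$
Thus $a^{k,l}$ dominates every undisclosed component. By Lemma 1, the answer is determined by the disclosed data.

**Step 3: Counting Trials.** Given the history, the set disclosed in a trial is uniform among $16$ children. At most $8$ of them carry more than a ninth of their parent's mass. Each trial therefore succeeds with conditional probability at least $1/2$, and the expected total number of trials is at most $2n$. Since $KN/2\ge8n$, there are fewer than $KN/2$ trials with probability at least $3/4$.

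Call $k$ *spoiled* if its pool is shared with another index, or if one of its tests is positive. There are three cases.

- The pool is shared. This has probability at most $K/M\le1/32$.
- One of the first $M/16$ tests of $k$ is positive. Conditionally on all other random choices, the sequence of pools tested for $k$ does not depend on $\pi_k$ until $\pi_k$ is disclosed. So this has probability at most $1/16$.
- The index is tested more than $M/16$ times. A round makes at most $\sum_\pi x(\pi)/\eta\le8K^2$ tests. So there are at most $128K^2n/M\le K/32$ such indices.

The expected number of spoiled indices is therefore at most $K/8$. With probability at least $3/4$, at most $K/2$ are spoiled.

**Step 4: The Gap.** Finishing an unspoiled index takes $N$ trials of its own. Hence, with probability at least $1/2$, some index is still unfinished after the last round, and (9) holds at the output. Apply Lemma 1 with $\beta=2K\eta=1/(4K)$ and $\beta^\star=1/(2K)$. The error is then at least $1/(16K)$, so its expectation is at least $1/(32K)$. ∎

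## F Proof of Theorem 4

**Lower Bound on the Error.** If $d<2^{20}n^2$, Theorem 2 gives $\Omega(\min\{1/T,d/T^3\})$. In this range, that is $\Omega(\log(1+d/T^2)/T)$. Otherwise apply Theorem 3 with
$$N=\lfloor\log_{16}(d/(2^{16}n^2))\rfloor=\Omega(\log(1+d/T^2)).$$

**Upper Bound on the Error.** The first term is the EG bound. For the second, set $3\varepsilon=Cd\log^7d/T^3$ with $C$ large. If $\varepsilon\le1$, then $T\le d$ implies $\Lambda=O(\log d)$, and Theorem 1 uses at most $T$ queries. If $\varepsilon>1$, EG suffices: $\log d/T$ is at most $d\log d/T^3$ when $T\le\sqrt d$, and at most $1$ otherwise.

**Number of Queries.** EG and Theorem 1 give the first two terms of the minimum. For the third, the center-of-gravity method minimizes a convex function of range at most $D$ on a convex body of dimension below $d$ with $O(d\log(D/\varepsilon))$ queries (Bubeck, 2015, Theorem 2.1). We apply it on $P_0$.

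Conversely, let $T=\lfloor c'\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\}\rfloor$ for a small absolute constant $c'$. If $T\ge1$, Theorem 2 applies and gives $\mathcal R(d,T)>\varepsilon$. If $T=0$, the claim follows because at least one query is needed even for linear functions. ∎
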